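# Violation patterns in a combined scalarizing method with arbitrary penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined scalarizing method of Rastegar and Khorram allows upper bounds on the objectives to be violated at a price. We ask which sets of bounds are violated when the weights are fixed and $d$ of the bounds are drawn uniformly from a box. For arbitrary positive net penalties and any increasing family of sets, we estimate the worst-case probability that the bounds can all be met and yet an optimal solution violates a set in the family. This probability is governed by one number $R$, the root mean effective resistance of the family under random resistances. The range of the weighted objective at which it reaches $1/2$ lies between $R/70$ and $3R\ln(d+1)$. For the spanning sets of a matroid the logarithm is removed, and for independent normal bounds the worst-case probability is found exactly. The upper estimates of the probability hold for every problem with bounded objectives, without convexity. The lower estimates require one further objective with a positive weight.

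**Keywords:** Multiple objective programming, Scalarization method, Flexible constraints, Effective resistance, Monotone rearrangement.

## 1 Introduction

A multiobjective optimization problem (MOP) is usually solved through a family of single objective programs (SOPs), whose parameters often include upper bounds on the objectives. Ehrgott and Ruzika [9] made the bounds of the $\varepsilon$-constraint method flexible by means of slack and surplus variables. Rastegar and Khorram [16] combined this device with a weighted sum and obtained a formulation containing several classical methods. Related modifications of other scalarizations are given in [2].

The tests for proper efficiency in [16, Theorems 3.4 and 5.3] depend on which surplus variables are positive at the optimum. The converse results [16, Theorems 3.6 and 5.5] choose the penalties from the trade-off bound of a solution that is already known. In practice, however, the penalties are fixed first and the bounds are then varied. This raises the following question: *how often can a given pattern of violations occur, although the bounds could all have been met?* The pattern may be that many bounds are violated, that every bound of some group is violated, or that the violated bounds form a path in a network.

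Exact penalty theory concerns the event that some constraint is violated. Exactness is tied to calmness [6], and calmness holds for almost every right-hand side under mild assumptions [7]. These results do not distinguish between patterns. The closest quantitative results that we know come from continuous Sperner theory. Engel [10] and Mitsis et al. [15] found the largest subsets of a cube that meet every chain in a short set. In our setting this corresponds to the violation of all bounds under equal scaled penalties. The weak antichains of Engel et al. [11] are the geometric counterpart of the violation of at least one bound.

We treat every increasing family of patterns and arbitrary penalties. The answer is expressed through the extremal length of the family, a generalization of effective resistance studied by Duffin [8] and by Albin and Poggi-Corradini [1]. Here it has to be evaluated at random resistances.

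The upper estimate applies the Bessel argument behind the Cramér–Rao inequality separately at each distance from the faces of the box. The lower estimate uses coordinatewise sorting, which is familiar from monotonicity testing [12]. The main new step, Lemma 3.5, shows that sorting joins a random family of linear functions into one function on the box. It preserves both their distribution and their rate of growth.

The paper is arranged as follows. Section 2 contains the definitions. Section 3 treats a general family. Sections 4 and 5 give sharper answers for matroids and for normal bounds. Section 6 extends the upper estimate to approximate solutions, and Section 7 summarizes the results.

## 2 Preliminaries and basic definitions

Consider the MOP
$$
\min_{x\in X} f(x)=(f_1(x),\dots,f_p(x)), \tag{2.1}
$$
where $X\neq\emptyset$ and $f(X)$ is bounded. Inequalities between vectors are componentwise, and $(t)_+=\max\{t,0\}$. The combined scalarized problem [16] is
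$$
\begin{aligned}
\min\quad&\sum_{i=1}^p\lambda_if_i(x)-\sum_{i=1}^p\gamma_is_i^++\sum_{i=1}^p\mu_is_i^-\\
\text{s.t.}\quad&f_i(x)+s_i^+-s_i^-\le\alpha_i,\quad 1\le i\le p,\\
&x\in X,\quad s^+,s^-\ge0,
\end{aligned}\tag{2.2}
$$
with $\lambda,\gamma,\mu\ge0$. We assume $\mu\ge\gamma$, since otherwise SOP (2.2) is unbounded. Put
$$
\omega=\lambda+\gamma,\qquad \nu=\mu-\gamma,\qquad c(x)=\sum_{i=1}^p\omega_if_i(x).
$$
The $\nu_i$ are the *net penalties*, and $\sup_Xc-\inf_Xc$ is the *range* of the MOP.

**Lemma 2.1.** *For fixed $x$, the least objective value of SOP (2.2) is*
$$
c(x)+\sum_{i=1}^p\nu_i(f_i(x)-\alpha_i)_+ \tag{2.3}
$$
*minus $\sum_i\gamma_i\alpha_i$. If $\nu_i>0$, every optimal solution has $s_i^-=(f_i(x)-\alpha_i)_+$.*

**Proof.** Feasibility gives $s_i^-\ge(f_i(x)-\alpha_i)_+$ and
$$
-\gamma_is_i^++\mu_is_i^-\ge\gamma_i(f_i(x)-\alpha_i)+\nu_is_i^-.
$$
Both are equalities for $s_i^-=(f_i(x)-\alpha_i)_+$ and $s_i^+=(\alpha_i-f_i(x))_+$. ∎

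Let $J=\{1,\dots,d\}$ index the bounds that are varied, with $\nu_i>0$ for $i\in J$. The other bounds and all weights are fixed. Except in Section 5, the $\alpha_i$, $i\in J$, are independent and uniform on intervals $[\ell_i,\ell_i+L_i]$ with $L_i>0$. We use the coordinates
$$
u_i=\nu_i(\alpha_i-\ell_i),\qquad a_i=\nu_iL_i.
$$
The random bounds thus become a uniform point $U$ of the box $Q=\prod_{i\in J}[0,a_i]$.

Throughout, $\mathcal F$ is a nonempty family of nonempty subsets of $J$. It is *increasing*: if $S\in\mathcal F$ and $S\subseteq S'\subseteq J$, then $S'\in\mathcal F$.

**Definition 2.2.** The vector $\alpha$ is *attainable* if $f(x)\le\alpha$ for some $x\in X$. The *pattern* of an optimal solution of SOP (2.2) is $\{i\in J:s_i^->0\}$. An *$\mathcal F$-violation* occurs if $\alpha$ is attainable and some optimal solution has its pattern in $\mathcal F$.

**Definition 2.3.** For $\Delta>0$, let $\Psi(\Delta)$ be the supremum of the (outer) probability of an $\mathcal F$-violation over all MOPs of range at most $\Delta$. The *critical range* is
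$$
\Delta^*=\inf\{\Delta:\Psi(\Delta)\ge1/2\}.
$$

**Definition 2.4.** Let $K$ be the convex hull of the indicator vectors $\mathbf 1_S$, $S\in\mathcal F$. For $b\in\mathbb R^d$ and $z\ge0$, define
$$
h(b)=\min_{S\in\mathcal F}\sum_{i\in S}b_i,\qquad
D(z)=\min_{q\in K}\Big(\sum_{i\in J}q_i^2z_i^2\Big)^{1/2},\qquad
R=\big(\mathbb E\,D(U)^2\big)^{1/2}.
$$

The number $R$ depends only on $\mathcal F$ and $a$, and each evaluation of $D$ is a convex quadratic program. Multiplying all net penalties by a factor multiplies $R$ by that factor.

**Remark 2.5.** Suppose that $J$ is the edge set of a graph and $\mathcal F$ consists of the sets containing a path between two given vertices. By Thomson's principle, $D(z)^2$ is then the effective resistance between these vertices when edge $i$ has resistance $z_i^2$; see [1, 8].

If all $z_i>0$, the minimizer $q(z)$ in the definition of $D(z)$ is unique and continuous in $z$. Put $V_i(z)=z_i^2q_i(z)/D(z)^2$. The first-order optimality condition gives
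$$
V(z)\ge0,\qquad h(V(z))\ge1,\qquad \sum_i\frac{V_i(z)^2}{z_i^2}=\frac1{D(z)^2}. \tag{2.4}
$$

For the lower estimates of $\Psi$, and only for them, we need the following assumption.

**(A)** There is an index $r\notin J$ with $\omega_r>0$.

It holds, for example, in the elastic $\varepsilon$-constraint method, where $f_r$ is the objective being minimized.

**Lemma 2.6.** *Let the MOP have range at most $\Delta$. For $u\in\mathbb R^d$, let $W(u)$ be the infimum of (2.3) over $X$, and put $w=\min\{W,\sup_Xc\}$. Then $w$ is Lipschitz and nonincreasing, and its values lie in an interval of length $\Delta$. Apart from a null set, every $u$ giving an $\mathcal F$-violation belongs to the Borel set*
$$
E=\{u:\ \nabla w(u)\text{ exists and }-\nabla w(u)\ge\mathbf 1_S\text{ for some }S\in\mathcal F\}.
$$

**Proof.** For each $x$, expression (2.3) is nonincreasing and $1$-Lipschitz in each $u_i$, and it is at least $\inf_Xc$. This proves the first assertion.

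If $\alpha$ is attainable, then $w(u)=W(u)$. If an optimal solution violates bound $i$, keeping its $x$ gives
$$
w(u+te_i)\le W(u+te_i)\le W(u)-t=w(u)-t
$$
for small $t>0$. Rademacher's theorem completes the proof. ∎

The next lemma uses the amplification argument of Bollobás and Thomason [4].

**Lemma 2.7.** *Let $G:[0,\infty)^d\to[0,\infty)$ be continuous, nondecreasing and positively homogeneous of degree one. If $t>0$ and $\mathbb P(G(U)\le t)\ge\beta>0$, then*
$$
\mathbb E\,G(U)^2\le t^2(2-\beta)/\beta^2.
$$
*In particular, $\mathbb P(D(U)\le t)\le\sqrt2\,t/R$.*

**Proof.** Let $U^1,\dots,U^n$ be independent copies of $U$, and put $Y_i=n\min_lU_i^l$. The $Y_i$ are independent and $\mathbb P(Y_i\le s)\le s/a_i$, so $Y$ stochastically dominates $U$. Also $G(Y)\le n\min_lG(U^l)$. Hence $\mathbb P(G(U)>nt)\le(1-\beta)^n$, and
$$
\mathbb E\,G(U)^2\le t^2\sum_{n\ge0}(2n+1)(1-\beta)^n=t^2(2-\beta)/\beta^2 .\qquad∎
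$$

## 3 A general family of patterns

The main result is the following theorem. Its parts are proved in the next two subsections.

**Theorem 3.1.** *Let $\mathcal F$ and $a_1,\dots,a_d>0$ be arbitrary.*

*(i) For every $\Delta>0$,*
$$
\Psi(\Delta)\le\mathbb E\min\Big\{1,\frac{2\sqrt2\,\pi\Delta}{D(U)}\Big\}. \tag{3.1}
$$
*If $\theta=4\pi\Delta/R\le1$, the right-hand side is at most $\theta\ln(e/\theta)$.*

*(ii) Under (A), for every $\Delta>0$,*
$$
\Psi(\Delta)\ge\max\Big\{1-\frac{8R^2\ln^2(d+1)}{3\Delta^2},\ \frac{\Delta}{2\Delta+5R\ln(d+1)}\Big\}.
$$

*Consequently, under (A),*
$$
R/70\le\Delta^*\le3R\ln(d+1). \tag{3.2}
$$

### 3.1 An upper estimate for all problems

The uniform density jumps at the faces of $Q$. We therefore write it as a mixture of smooth densities.

**Lemma 3.2.** *There is a countably valued random label $\xi$, defined jointly with $U$, and there are positive numbers $z_i=z_i(\xi)$ with the following properties.*

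*(i) Almost surely $z_i\ge U_i'/(4\sqrt2\,\pi)$, where $U_i'=2\min\{U_i,a_i-U_i\}$.*

*(ii) If $w$ is Lipschitz with values in an interval of length $\Delta$, then*
$$
\sum_iz_i^2\big(\mathbb E[\partial_iw(U)\mid\xi]\big)^2\le\Delta^2/4.
$$

**Proof.** In $(0,1)$ take the nodes $n_j=2^{j-1}$ for $j\le0$ and $n_j=1-2^{-j-1}$ for $j\ge0$. Put $\delta_j=n_{j+1}-n_j$, and define
$$
\varphi_j(t)=\begin{cases}
\cos^2\dfrac{\pi(t-n_j)}{2\delta_{j-1}},&n_{j-1}\le t\le n_j,\\[2mm]
\cos^2\dfrac{\pi(t-n_j)}{2\delta_j},&n_j\le t\le n_{j+1},\\[1mm]
0,&\text{otherwise}.
\end{cases}
$$
Then $\sum_j\varphi_j=1$ on $(0,1)$, and
$$
\int\varphi_j=\frac{\delta_{j-1}+\delta_j}{2},\qquad
\int_{\{\varphi_j>0\}}\frac{(\varphi_j')^2}{\varphi_j}=\frac{\pi^2}{2}\Big(\frac1{\delta_{j-1}}+\frac1{\delta_j}\Big).
$$

Given $U$, choose the $\xi_i$ independently, with $\xi_i=j$ having probability $\varphi_j(U_i/a_i)$. Given $\xi$, the $U_i$ are independent, with $C^1$ densities $\rho_i$ proportional to $\varphi_{\xi_i}(\cdot/a_i)$. The scores $\zeta_i=\rho_i'(U_i)/\rho_i(U_i)$ have conditional mean zero and conditional variance $z_i^{-2}$, where
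$$
z_i=\frac{a_i}{\pi}\sqrt{\delta_{\xi_i-1}\delta_{\xi_i}}.
$$

For $j\ne0$ we have $\sqrt{\delta_{j-1}\delta_j}=2^{-|j|-3/2}$, while $\min\{t,1-t\}\le2^{-|j|}$ on the support of $\varphi_j$. For $j=0$ the corresponding numbers are $1/4$ and $1/2$. This proves (i).

Integration by parts gives $\mathbb E[\partial_iw(U)\mid\xi]=-\mathbb E[w(U)\zeta_i\mid\xi]$. The variables $1,z_1\zeta_1,\dots,z_d\zeta_d$ are conditionally orthonormal. By Bessel's inequality, the sum in (ii) is at most $\operatorname{Var}(w(U)\mid\xi)\le\Delta^2/4$. ∎

**Proof of Theorem 3.1 (i).** Take $w$ and $E$ from Lemma 2.6, and put $\beta=\mathbb P(U\in E\mid\xi)$. We have $-\nabla w\ge0$ almost everywhere, and on $E$ this vector dominates a point of $K$. Since $K$ is convex,
$$
-\mathbb E[\nabla w(U)\mid\xi]\ge\beta q\quad\text{for some }q\in K.
$$
Lemma 3.2 (ii) gives $\beta D(z)\le\Delta/2$. The function $D$ is nondecreasing and homogeneous, so Lemma 3.2 (i) gives $\beta\le2\sqrt2\,\pi\Delta/D(U')$ almost surely. Since $U'$ has the same law as $U$, (3.1) follows.

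By Lemma 2.7, for $\theta\le1$ the right-hand side of (3.1) is at most
$$
\int_0^1\mathbb P\big(D(U)\le2\sqrt2\,\pi\Delta/s\big)\,ds\le\int_0^1\min\{1,\theta/s\}\,ds=\theta\ln(e/\theta).
$$
For $\Delta=R/70$ this is less than $0.49$, which proves the left inequality in (3.2). ∎

### 3.2 Problems with frequent violations

**Definition 3.3.** A real function $T$ on a product of intervals is *$\mathcal F$-increasing* if
$$
T(u+b)-T(u)\ge h(b) \tag{3.3}
$$
whenever $b\ge0$ and both points lie in its domain. It is *$\mathcal F$-regular* if (3.3) holds without the restriction $b\ge0$.

We first turn a concentrated $\mathcal F$-regular function into an MOP. We then construct such a function in two steps.

**Lemma 3.4.** *Assume (A). Let $T$ be $\mathcal F$-regular on the interior of $Q$, let $I$ be an open interval of length $\Delta$, and let $\eta>0$. There is an MOP with finite feasible set and range at most $\Delta$ such that every $u\in Q$ gives attainable bounds and*
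$$
\mathbb P(\text{every optimal solution has its pattern in }\mathcal F)\ge\mathbb P(T(U)\in I)-\eta.
$$
*This remains true if $U$ has any density on $Q$.*

**Proof.** Adding a constant to $T$, we may take $I=(0,\Delta)$. By (3.3), $T$ is $1$-Lipschitz for the norm $\|\cdot\|_1$ and extends to $Q$. For a finite set $\Gamma\subset Q$, put
$$
T_\Gamma(u)=\max_{y\in\Gamma}\{T(y)+h(u-y)\}.
$$
Then $0\le T(u)-T_\Gamma(u)\le2\min_{y\in\Gamma}\|u-y\|_1$. Since $I$ is open, we can fix $\Gamma$ with
$$
\mathbb P(T_\Gamma(U)\in I)>\mathbb P(T(U)\in I)-\eta.
$$

The function $T_\Gamma$ is a maximum of minima of finitely many affine functions with gradients $\mathbf 1_S$, $S\in\mathcal F$. Outside finitely many hyperplanes it agrees locally with one of them. Put $v=\min\{\Delta,(\Delta-T_\Gamma)_+\}$. As the gradients $\mathbf 1_S$ lie in $[0,1]^d$,
$$
v(u)\le v(y)+\sum_{i\in J}(y_i-u_i)_+\qquad(u,y\in Q). \tag{3.4}
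$$

Let $X_n=\prod_{i\in J}\{0,a_i/n,\dots,a_i\}$. For $y\in X_n$ define
$$
f_i(y)=\ell_i+\frac{y_i}{\nu_i}\quad(i\in J),\qquad
f_r(y)=\frac1{\omega_r}\Big(v(y)-\sum_{i\in J}\omega_if_i(y)\Big)-C,
$$
and $f_i(y)=\alpha_i$ for the remaining indices. Choose $C$ so large that $f_r\le\alpha_r$. Then $c-v$ is constant, so the range is at most $\Delta$. The point $y=0$ meets all the bounds. Up to a constant, (2.3) is the right-hand side of (3.4).

Let $u$ be an interior point of $Q$ with $T_\Gamma(u)\in I$ and all $u_i/a_i$ irrational, near which $T_\Gamma$ is affine with gradient $\mathbf 1_S$. Round $u$ to a point of $X_n$, upwards on $S$ and downwards elsewhere. For large $n$ this point gives equality in (3.4). Hence so does every optimal $y$.

If an optimal $y$ had $y_i<u_i$ for some $i\in S$, then for small $t>0$ inequality (3.4) would give
$$
v(u)+t=v(u-te_i)\le v(y)+\sum_{l\in J}(y_l-u_l)_+=v(u),
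$$
a contradiction. Irrationality excludes $y_i=u_i$. Thus the pattern of every optimal solution contains $S$, and so belongs to $\mathcal F$. Fatou's lemma, as $n\to\infty$, completes the proof. ∎

Suppose that (A) holds, $T$ is $\mathcal F$-regular, and $\operatorname{Var}T(U)\le\sigma^2$ with $\sigma>0$. Then
$$
\Psi(\Delta)\ge\max\Big\{1-\frac{4\sigma^2}{\Delta^2},\ \frac{\Delta}{2\Delta+4\sqrt2\,\sigma}\Big\},\qquad \Delta^*\le2\sqrt2\,\sigma. \tag{3.5}
$$
The first term, and hence the bound on $\Delta^*$, follows from Lemma 3.4 and Chebyshev's inequality. For the second term, an open interval of length $2\sqrt2\,\sigma$ contains $T(U)$ with probability at least $1/2$. It can be covered by at most $1+2\sqrt2\,\sigma/\Delta$ open intervals of length $\Delta$.

A linear function $q\cdot u$ with $q\in K$ is $\mathcal F$-regular, but its variance can be far larger than $R^2$. The next lemma allows $q$ to adapt to a random choice of scales.

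**Lemma 3.5.** *Let $Z_1,\dots,Z_d$ be independent, positive and bounded random variables with $\mathbb E[1/Z_i]\le1/a_i$. There is a bounded Borel $\mathcal F$-increasing function $T$ on the interior of $Q$ such that*
$$
\mathbb E\,T(U)^2=\tfrac1{12}\,\mathbb E\,D(Z)^2.
$$

**Proof.** Take $Z$ independent of $U$. Let $Y_i=Z_i\chi_i$, where the $\chi_i$ are uniform on $[-1/2,1/2]$ and independent of each other and of $(U,Z)$. For $m=0,\dots,d$ we construct Borel functions
$$
G_m(u_1,\dots,u_m;\ z_{m+1},y_{m+1},\dots,z_d,y_d),
$$
defined for $0<u_i<a_i$, $z_i>0$ and $y_i\in\mathbb R$, with two properties.

(a) For fixed $z$, the function $G_m$ is $\mathcal F$-increasing in $(u_1,\dots,u_m,y_{m+1},\dots,y_d)$.

(b) Evaluated at the corresponding components of $U$, $Z$ and $Y$, it has the law of $q(Z)\cdot Y$.

Start with $G_0=q(z)\cdot y$, which satisfies (a) because $q(z)\in K$. To obtain $G_m$, fix all arguments of $G_{m-1}$ except $(z_m,y_m)$, and denote them collectively by $o$. Define
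$$
G_m(o;u_m)=\min\big\{t:\ \mathbb P\big(G_{m-1}(o;Z_m,Y_m)\le t\big)\ge u_m/a_m\big\}.
$$
This function is Borel by Fubini's theorem. A quantile at a uniform level has the original law, so (b) is preserved. By induction,
$$
|G_m|\le\tfrac12\sum_{i\le m}\|Z_i\|_\infty+\sum_{i>m}|y_i|.
$$

To prove (a), let $b\ge0$ be an increment that stays in the domain. Let $o'$ be obtained from $o$ by adding $b_i$ to the coordinate $u_i$ or $y_i$ for each $i\ne m$. Put $t=G_m(o';u_m+b_m)$. The total variation distance between the laws of $(Z_m,Y_m)$ and $(Z_m,Y_m+b_m)$ is
$$
\mathbb E\min\{1,b_m/Z_m\}\le b_m/a_m.
$$
Using first (a) for $G_{m-1}$ and then this estimate, we obtain
$$
\begin{aligned}
\mathbb P\big(G_{m-1}(o;Z_m,Y_m)\le t-h(b)\big)
&\ge\mathbb P\big(G_{m-1}(o';Z_m,Y_m+b_m)\le t\big)\\
&\ge\mathbb P\big(G_{m-1}(o';Z_m,Y_m)\le t\big)-b_m/a_m\\
&\ge u_m/a_m.
\end{aligned}
$$
Hence $G_m(o;u_m)\le t-h(b)$, which is (a).

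Finally, put $T=G_d$. By (b),
$$
\mathbb E\,T(U)^2=\tfrac1{12}\,\mathbb E\sum_iq_i(Z)^2Z_i^2=\tfrac1{12}\,\mathbb E\,D(Z)^2.\qquad∎
$$

This function may be too steep to be $\mathcal F$-regular. We correct it by isotonic regression. For a bounded Borel function $g$ on $(0,a)$, put
$$
(\mathcal Ig)(t)=\sup_{0\le l<t}\ \inf_{t<m\le a}\ \frac1{m-l}\int_l^mg(s)\,ds.
$$
By the classical max–min formula [3, 17], $\mathcal Ig$ is a nondecreasing representative of the $L^2(0,a)$ projection of $g$ onto the nondecreasing functions.

**Lemma 3.6.** *Let $T$ be bounded, Borel and $\mathcal F$-increasing on the interior of $Q$. There is an $\mathcal F$-regular function $\widetilde T$ on the same set with $\mathbb E\,\widetilde T(U)^2\le\mathbb E\,T(U)^2$.*

**Proof.** Fix $i$. On each line in direction $i$, write $g(s)=s-T(u_{-i},s)$ and define
$$
(\Pi_iT)(u)=u_i-(\mathcal Ig)(u_i).
$$
This function is bounded and Borel. On each line, $\Pi_i$ is the projection onto the closed convex set of functions with slope at most one. That set contains zero, so $\Pi_i$ does not increase the $L^2$ norm.

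We show that $\Pi_iT$ is $\mathcal F$-increasing. Let $b\ge0$, with $u$ and $u+b$ in the domain, and put $\hat g(s)=s-T(u_{-i}+b_{-i},s)$. For $0\le\tau\le b_i$ we have $h(b_{-i},\tau)\ge h(b)-(b_i-\tau)$. Therefore
$$
\hat g(s+\tau)\le g(s)+b_i-h(b) \tag{3.6}
$$
whenever $s$ and $s+\tau$ lie in $(0,a_i)$.

Given $l'\in[0,u_i+b_i)$ and $m\in(u_i,a_i]$, put $l=(l'-b_i)_+$ and $m'=\min\{m+b_i,a_i\}$. Then $l<u_i$ and $m'>u_i+b_i$. The increasing affine map of $[l,m]$ onto $[l',m']$ moves each point by an amount in $[0,b_i]$. By (3.6), the mean of $\hat g$ on $[l',m']$ is at most the mean of $g$ on $[l,m]$ plus $b_i-h(b)$. Taking the infimum over $m$ and then the supremum over $l'$ gives
$$
(\mathcal I\hat g)(u_i+b_i)\le(\mathcal Ig)(u_i)+b_i-h(b).
$$
This is (3.3) for $\Pi_iT$.

The operator $\Pi_i$ preserves pointwise order and commutes with adding constants. It therefore preserves slope bounds in the other directions. Hence $\widetilde T=\Pi_d\cdots\Pi_1T$ is $\mathcal F$-increasing and has slope at most one in every coordinate. For arbitrary $b$, passing through the point $u+b_+$ gives
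$$
\widetilde T(u+b)-\widetilde T(u)\ge h(b_+)-\sum_i(-b_i)_+=h(b).
$$
The last equality holds because $\mathcal F$ is increasing. ∎

Lemmas 3.5 and 3.6 give the following result.

**Theorem 3.7.** *Assume (A). Let $Z_1,\dots,Z_d$ be independent, positive and bounded, with $\mathbb E[1/Z_i]\le1/a_i$. Then (3.5) holds with $\sigma^2=\mathbb E\,D(Z)^2/12$.*

**Proof of Theorem 3.1 (ii).** Let $\widehat U$ have the law of $U$ conditioned on $U_i\ge a_i/(d+1)$ for all $i$. This event has probability $(1+1/d)^{-d}$. Put
$$
Z=(1+1/d)\ln(d+1)\,\widehat U.
$$
Then $\mathbb E[1/Z_i]=1/a_i$, and
$$
\mathbb E\,D(Z)^2\le(1+1/d)^{d+2}R^2\ln^2(d+1)\le8R^2\ln^2(d+1).
$$
Theorem 3.7 now gives (ii) and the right inequality in (3.2). ∎

**Remark 3.8.** The choice $Z_i=U_i\ln^2(ea_i/U_i)$ also has $\mathbb E[1/Z_i]=1/a_i$. Under (A) it gives a two-sided estimate whose constants do not depend on $d$:
$$
\tfrac1{70}\big(\mathbb E\,D(U)^2\big)^{1/2}\le\Delta^*\le\big(\mathbb E\,D(Z)^2\big)^{1/2}.
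$$

Below, $\asymp$ means equality up to absolute constant factors.

**Example 3.9.** Assume (A). Divide $J$ into $m$ groups of size $k\ge3$, let all $a_i=1$, and let $\mathcal F$ consist of the sets containing a whole group. Then
$$
D(z)^{-2}=\sum_{\text{groups }H}\Big(\sum_{i\in H}z_i^2\Big)^{-1}.
$$
The expectation of $(U_1^2+U_2^2+U_3^2)^{-1}$ is finite. Choosing $\lfloor k/3\rfloor$ disjoint triples in each group and comparing arithmetic and harmonic means gives $\mathbb E\,D(U)^{-2}\le Cm/k$, with $C$ absolute. By Jensen's inequality, $R^2\ge k/(Cm)$. Theorem 3.7 with $Z_i=1$ gives $\Delta^*\le\sqrt{k/m}$. Hence
$$
\Delta^*\asymp\sqrt{k/m}.
$$
To keep the violation of a whole group unlikely in every MOP of a given range, the penalties must therefore grow like $\sqrt m$. A union bound over the groups would suggest linear growth.

## 4 Families given by a matroid

In this section, $\mathcal F$ consists of the spanning sets of a matroid of positive rank on $J$. Examples are the sets with at least $k$ elements, the sets meeting a quota in each of several disjoint groups, and the connected spanning subgraphs of a connected graph. Put
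$$
N(u)=\min_{S\in\mathcal F}\sum_{i\in S}u_i^2,\qquad B=\big(\mathbb E\,N(U)\big)^{1/2}.
$$
The value $N(u)$ is found by the greedy algorithm.

**Theorem 4.1.** *For every such matroid and all $a_1,\dots,a_d>0$, we have $B/2\le R\le B$. Under (A),*
$$
B/140\le\Delta^*\le2\sqrt2\,B.
$$

**Proof.** Since $D^2\le N$, we have $R\le B$. Let $\tau_i$ be the least $t\ge0$ such that $i$ is spanned by $\{l\ne i:U_l\le t\}$, with $\tau_i=\infty$ if there is no such $t$. This number does not depend on $U_i$. Almost surely the greedy basis is $\{i:U_i<\tau_i\}$. With $\bar\tau_i=\min\{\tau_i,a_i\}$, it follows that
$$
B^2=\sum_i\mathbb E\,\frac{\bar\tau_i^3}{3a_i}. \tag{4.1}
$$

Put $v_i=\min\{U_i,\tau_i\}$. The set $\{i:v_i\le t\}$ is the closure of $\{i:U_i\le t\}$, so the two sets have the same rank. The greedy formula
$$
N(u)=\int_0^\infty2t\,\big(\operatorname{rank}J-\operatorname{rank}\{i:u_i\le t\}\big)\,dt
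$$
therefore gives $N(v)=N(U)$. By the Cauchy–Schwarz inequality,
$$
N(U)\le\sum_iq_i(U)v_i^2\le D(U)\Big(\sum_i\frac{v_i^4}{U_i^2}\Big)^{1/2}.
$$
Integrating in $U_i$ with the other coordinates fixed gives
$$
\mathbb E\big[v_i^4/U_i^2\mid U_{-i}\big]\le\frac{\bar\tau_i^3}{3a_i}+\frac{\bar\tau_i^3}{a_i}.
$$
By (4.1) and a second use of the Cauchy–Schwarz inequality, $B^2\le2RB$. Thus $R\ge B/2$, and Theorem 3.1 gives $\Delta^*\ge B/140$.

The function $h$ is superadditive, so it is itself $\mathcal F$-regular. As a function of $U_i$, the value $h(U)$ is a constant plus $\min\{U_i,\bar\tau_i\}$. Its conditional variance is therefore at most
$$
\mathbb E\big[(\bar\tau_i-U_i)_+^2\mid U_{-i}\big]=\frac{\bar\tau_i^3}{3a_i}.
$$
The Efron–Stein inequality [5] states that $\operatorname{Var}h(U)\le\sum_i\mathbb E\operatorname{Var}(h(U)\mid U_{-i})$. By (4.1), $\operatorname{Var}h(U)\le B^2$, and (3.5) completes the proof. ∎

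For the number of violated bounds under unequal penalties, this gives a deterministic formula.

**Corollary 4.2.** *Assume (A), and let $\mathcal F=\{S:|S|\ge k\}$ with $1\le k\le d$. Let $t$ be the least solution of $\sum_i\min\{1,t/a_i\}=k$, and put*
$$
M=\sum_{i\in J}\frac{\min\{a_i,t\}^3}{3a_i}.
$$
*Then $\sqrt M/140\le\Delta^*\le30\sqrt M$.*

**Proof.** The random variable $\Sigma=\sum_iU_i^2\mathbf 1_{\{U_i\le t\}}$ has mean $M$. Taking expectations in
$$
N(U)\ge kt^2-\sum_i(t^2-U_i^2)_+
$$
gives $B^2\ge M$.

A sum of independent Bernoulli variables with integer mean $k$ is at least $k$ with probability at least $1/2$ [13]. Hence, with probability at least $1/2$, at least $k$ of the $U_i$ are at most $t$, and then $N(U)\le\Sigma$. By Markov's inequality, $\mathbb P(N(U)\le4M)\ge1/4$. Lemma 2.7, applied to $\sqrt N$, gives $B^2\le112M$. Now apply Theorem 4.1. ∎

## 5 Normally distributed bounds

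We return to an arbitrary increasing family. Suppose now that the $\alpha_i$, $i\in J$, are independent normal variables with means $\ell_i$ and standard deviations $L_i>0$. Then $U_i$ is centered normal with standard deviation $a_i=\nu_iL_i$. Let $\Psi_{\mathrm N}$ be the corresponding worst-case probability, and let $\Phi$ be the standard normal distribution function.

**Theorem 5.1.** *For every $\mathcal F$, all $a_i>0$ and every $\Delta>0$,*
$$
\Psi_{\mathrm N}(\Delta)\le2\Phi\Big(\frac{\Delta}{2D(a)}\Big)-1.
$$
*Under (A), equality holds.*

**Proof.** Put $G=q(a)\cdot U$ and $V=V(a)$. The variable $G$ is normal with variance $D(a)^2$, and $\operatorname{Cov}(U,G)=D(a)^2V$. Hence $U-GV$ is independent of $G$.

Take $w$ and $E$ from Lemma 2.6. Along any line $t\mapsto u+tV$, the function $w$ is Lipschitz and nonincreasing. By (2.4), its derivative is at most $-1$ at the points of $E$. The set of these $t$ therefore has length at most $\Delta$. Among such sets, the centered interval has the largest normal measure. Conditioning on $U-GV$ gives
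$$
\mathbb P(U\in E)\le\mathbb P(|G|\le\Delta/2).
$$

For the converse, the function $u\mapsto q(a)\cdot u$ is $\mathcal F$-regular. After translating coordinates, apply Lemma 3.4 to it on a large box, with the conditional law of $U$ and $I=(-\Delta/2,\Delta/2)$. Let the box increase to $\mathbb R^d$ and let $\eta\to0$. ∎

**Remark 5.2.** The Gaussian proof is close to the extremal role of half-spaces in the theory of geometric influences [14]. The uniform law behaves differently because of the faces of the box. For example, assume (A), let all $a_i=1$, and let $\mathcal F$ contain every nonempty set. The critical range is then of order $d^{-1/2}$ by Theorem 5.1, but of order $d^{-1}$ by Corollary 4.2. Thus $R$ cannot be replaced by $D(a)$ in Theorem 3.1.

## 6 Approximate solutions

A feasible point of SOP (2.2) is *$\epsilon$-optimal* if its objective value exceeds the infimum by at most $\epsilon$. Such a point can violate a bound slightly even when no optimal solution does. We therefore count only violations whose price is at least some $\eta>\epsilon$. The bounds are again uniform.

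**Theorem 6.1.** *Let the MOP have range at most $\Delta$, and let $0\le\epsilon<\eta$. Consider the event that $\alpha$ is attainable and some $\epsilon$-optimal solution satisfies*
$$
\{i\in J:\nu_i(f_i(x)-\alpha_i)\ge\eta\}\in\mathcal F.
$$
*Its outer probability is at most the right-hand side of (3.1), with $\Delta$ replaced by $\Delta/(1-\epsilon/\eta)$.*

**Proof.** Take $w$ from Lemma 2.6. On this event, keeping the same $x$ shows that some $S\in\mathcal F$ satisfies
$$
w(u+b)\le w(u)+\epsilon-\sum_{i\in S}\min\{b_i,\eta\}\qquad\text{for all }b\ge0.
$$
The points $u$ with this property form a closed set $E'$.

Condition on the label $\xi$ of Lemma 3.2, and put $V=V(z)$. By (2.4), $\sum_{i\in S}\min\{\eta V_i,\eta\}\ge\eta$ for every $S\in\mathcal F$. Since $w$ is nonincreasing,
$$
\begin{aligned}
(\eta-\epsilon)\,\mathbb P(U\in E'\mid\xi)
&\le\mathbb E[w(U)-w(U+\eta V)\mid\xi]\\
&=-\int_0^\eta V\cdot\mathbb E[\nabla w(U+sV)\mid\xi]\,ds\\
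&\le\frac{\eta\Delta}{2D(z)}.
\end{aligned}
$$
The last step uses the Cauchy–Schwarz inequality, (2.4), and Lemma 3.2 (ii) for the translates of $w$. Lemma 3.2 (i) finishes the proof as in Subsection 3.1. ∎

## 7 Conclusion

We have estimated how often the combined scalarizing method violates a prescribed pattern of attainable bounds, for arbitrary positive net penalties and without convexity. If the penalties make $R$ large compared with the range of the weighted objective, the pattern is rare in every MOP. Under (A), this requirement is necessary up to a factor of order $\ln(d+1)$. Table 1 collects the results.

**Table 1.** The critical range under assumption (A).

| Bounds | Family | Critical range | Reference |
|---|---|---|---|
| Uniform | Any increasing family | Between $R/70$ and $3R\ln(d+1)$ | Theorem 3.1 |
| Uniform, all $a_i=1$ | One of $m$ disjoint groups of size $k\ge3$ | $\asymp\sqrt{k/m}$ | Example 3.9 |
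| Uniform | Spanning sets of a matroid | $\asymp B\asymp R$ | Theorem 4.1 |
| Uniform | At least $k$ bounds | $\asymp\sqrt M$ | Corollary 4.2 |
| Independent normal | Any increasing family | Exactly $2\Phi^{-1}(3/4)\,D(a)$ | Theorem 5.1 |

We do not know whether the logarithm in (3.2) can be removed for every family. It enters the proof only because $\mathbb E[1/U_i]$ is infinite, so that Theorem 3.7 does not apply with $Z=U$.
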